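\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\Ex}{\mathbb E}

\title{Divergence and best accuracy of the short decay time expansion for the firing rate of the conductance-based leaky integrate-and-fire neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a leaky integrate-and-fire (LIF) neuron with one Ornstein--Uhlenbeck conductance, whose reversal potential lies above threshold and above the other reversal potentials. At fixed noise intensity, its mean interspike interval has an expansion $\sum t_m\e^m$, where $\e$ is proportional to the square root of the synaptic decay time. We prove that this expansion diverges for every choice of the remaining parameters, at the exact rate $\limsup |t_m|^{1/m}(\log m)/m=1/e$. The smallest error that any truncation achieves uniformly on $(0,\e]$ is $q^{(1+o(1))/\e}$ as $\e\to0$, where $q$ is the ratio of the driving forces at threshold and at reset.
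\end{abstract}

\section*{Introduction}

Mean-field descriptions of neural circuits depend on a formula for the firing rate of a single neuron. When the synaptic decay time $\tau_s$ is short compared with the membrane time constant $\tau_m$, such formulas come from an expansion in $k=\sqrt{\tau_s/\tau_m}$. It is therefore natural to ask how much accuracy this expansion can deliver.

The term of order $k$ is given by the boundary layer theory of colored noise \cite{hdl,kh}, which was applied to current-based neurons in \cite{bs,fb,sdh}. For those neurons, van Vreeswijk and Farkhooi \cite{vf} obtained an integral equation valid at all $\tau_s$, which can also be expanded order by order. Oleskiw, Bair, Shea-Brown and Brunel \cite{obsb} carried the first-order calculation over to a fluctuating \emph{conductance}, and left the size of the error open. Other approximations for conductance-based neurons are developed in \cite{bi}. To our knowledge, none of these studies determines whether the expansion converges, or what can be gained by continuing it.

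Here we answer both questions for the model of \cite{obsb}, in which one excitatory conductance fluctuates and its reversal potential lies above threshold. The expansion always diverges. Up to subexponential factors, its largest coefficients grow like the Bell numbers, that is, like $(m/(e\log m))^m$, whatever the mean input, threshold and reset. We then use this to find the best accuracy of a truncation of any order. The lower bound on the coefficients comes from resonances at negative values of $k$. The strength of each resonance is an alternating sum with large cancellations, and the main step is to rewrite it as a positive integral.

\section*{Model formulation}

The membrane potential and excitatory conductance obey
\begin{align*}
C_m\dot V&=g_l(v_l-V)+g_e(v_e-V)+\mu_i(v_i-V),\\
\tau_s\dot g_e&=-g_e+\mu_e+\sigma_e\sqrt{\tau_s}\,\eta_e(t),
\end{align*}
where $\eta_e$ is Gaussian white noise and $\tau_m=C_m/g_l$. When $V$ reaches $v_{th}$, a spike is counted and $V$ is set to $v_{re}$, while $g_e$ is unchanged. As in \cite{obsb}, $\tilde\sigma_e=k\sigma_e$ and the other parameters stay fixed as $k\to0$. We assume throughout that
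\begin{equation}\label{ass}
C_m,g_l,\tilde\sigma_e>0,\qquad \mu_e,\mu_i\ge0,\qquad v_{re}<v_{th}<v_e,\qquad v_l,v_i<v_e .
\end{equation}
Put $\gamma=\tilde\sigma_e/(\sqrt2 g_l)$, $\e=\gamma k$, and
\[
a=\frac{g_l+\mu_e+\mu_i}{\gamma^2g_l},\qquad
c=\frac{g_l(v_e-v_l)+\mu_i(v_e-v_i)}{\gamma^2g_l(v_e-v_{th})},\qquad
q=e^{-\Delta}=\frac{v_e-v_{th}}{v_e-v_{re}} .
\]
Thus $a,c,\Delta>0$. Measure time in units of $\tau_s$, and let $x=\log\frac{v_e-v_{th}}{v_e-V}$ and $z=\sqrt2(g_e-\mu_e)/\sigma_e$. The threshold is now $x=0$, the reset is $x=-\Delta$, and the generator between spikes is
\[
\G=L+(\e z+\e^2b(x))\partial_x,\qquad L=\partial_z^2-z\partial_z,\qquad b(x)=a-ce^x .
\]
We take $z$ stationary and $x_0<0$ with $\Ex|x_0|<\infty$. If $\mathcal N_t$ counts the spikes up to time $t$, the firing rate $r$ is the limit of $\Ex\mathcal N_t/(\tau_st)$. Our estimates hold uniformly for every limit point, so we need not assume that the limit exists. The dimensionless mean interspike interval is
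\[
T(\e)=\frac{\gamma^2}{\tau_mr}=\frac{\e^2}{\tau_sr}.
\]

\section*{Mathematical methods}

Constants $C$ may depend on $a,c,q$ and change from line to line. A quantity is \emph{negligible} if it is $O(e^{-R/\e})$ for every $R$.

Let $\mu$ be the standard Gaussian measure and $\langle f,g\rangle=\int fg\,d\mu$. Let $H=\{f:f,f'\in L^2(\mu)\}$, with norm $\|\cdot\|$ and dual $H'$. We use the standard bounds $\|zf\|_{L^2(\mu)}\le C\|f\|$ and $|f(z)|\le Ce^{z^2/4}\|f\|$. The operators $U_\lambda f(z)=e^{\lambda z-\lambda^2}f(z-2\lambda)$ form a unitary group on $L^2(\mu)$ for real $\lambda$, and
\begin{equation}\label{conj}
(L+\lambda z+\nu)U_\lambda=U_\lambda(L+E),\qquad E=\lambda^2+\nu .
\end{equation}

We often write a function of $z$ in a shifted variable $v=z+h$, with $h$ complex and $|h|\le1$, and take norms in $v$. The operator $L+\lambda z+\nu$ is then a holomorphic family in $(\lambda,\nu,h)$ with compact resolvent \cite{kato}. Its eigenfunctions, and those of its transpose, are an exponential times polynomials of every degree. Both systems are complete, so the spectrum consists of the simple eigenvalues $E-j$, $j\ge0$. Hence
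\begin{equation}\label{res}
E(E-1)\cdots(E-J+1)\,(L+\lambda z+\nu)^{-1}
\end{equation}
is a holomorphic family of bounded operators on $H$ where $|E|<J$. For real parameters the inverses taken with different shifts agree, because a nonzero homogeneous solution of growth $O(e^{z^2/3})$ is an eigenfunction. Identities for complex parameters follow by analytic continuation.

For integers $j\ne0$ let $\lambda_j=\operatorname{sgn}(j)\sqrt{|j|}$. Let $\phi_j$ be the multiple of $U_{\lambda_j}\mathrm{He}_{|j|}$ with $\langle v\phi_j,\phi_j\rangle=\operatorname{sgn}j$, where $\mathrm{He}_j$ is the Hermite polynomial. Then $(L+\lambda_jv)\phi_j=0$. We use the following theorem of Beals and Protopopescu \cite{bp}; see also \cite{beals}.

\medskip\noindent\textbf{Full- and half-range completeness.} \emph{The functions $1,v,(\phi_j)_{j\ne0}$ form a Riesz basis of $L^2(|v|\mu)$. The restrictions of $1,(\phi_j)_{j\ge1}$ to $v>0$ form a Riesz basis of $K=L^2((0,\infty),v\mu)$.}

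\medskip
Finally, set
\[
\varphi=U_1v=e^{v-1}(v-2),\qquad \dot\varphi=\partial_\lambda U_\lambda v|_{\lambda=1}=e^{v-1}\big((v-2)^2-2\big).
\]
The function $\varphi$ is a multiple of $\phi_1$, with $\langle v\varphi,\varphi\rangle=2$. We write $\pi_0(g)$ and $\sigma_0(g)$ for the coefficients of $1$ and $\varphi$ in the half-range expansion of $g\in K$.

\section*{Results}

Let $\kappa_m=e(\log m)/m$. The following theorems hold for every fixed set of parameters satisfying \eqref{ass}.

\begin{theorem}\label{t1}
As $\e\downarrow0$, $T$ has an asymptotic expansion $\hat T=\sum t_m\e^m$ with $|t_m|\le\kappa_m^{-m}e^{o(m)}$. For every large $M$ there is an $m<M$ such that
\begin{equation}\label{dense}
m=M-o(M),\qquad |t_m|\ge\kappa_M^{-m}e^{-o(M)} .
\end{equation}
If $\sum\nu_mk^m$ is the corresponding expansion of $r$, then
\[
\limsup_{m\to\infty}\frac{\log m}{m}|t_m|^{1/m}=\frac1e,\qquad
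\limsup_{m\to\infty}\frac{\log m}{m}|\nu_m|^{1/m}=\frac\gamma e .
\]
\end{theorem}

Write $S_M(\e)=\sum_{m<M}t_m\e^m$.

\begin{theorem}\label{t2}
Fix $0<\eta<1/2$. As $\e\downarrow0$, uniformly over all $M$ with $\eta/M\le\e\le(1-\eta)\kappa_M$,
\[
T(\e)-S_M(\e)=(\Gamma+o(1))\,\e^2q^{1/\e},
\]
where $\Gamma>0$ is given in \eqref{Gamma}.
\end{theorem}

\begin{theorem}\label{t3}
As $\bar\e\downarrow0$,
\[
\inf_{M\ge1}\ \sup_{0<\e\le\bar\e}|T(\e)-S_M(\e)|=q^{(1+o(1))/\bar\e}.
\]
\end{theorem}

We first construct outer and inner solutions for complex $\e$, and match them to the spiking process for $\e>0$. This gives $\hat T$ and the upper bound on its coefficients. We then isolate one resonance to get the lower bound, and finally compare the series with the true rate.

\subsection*{Outer solution}

Let $\mathcal H_p=L+p\e z+pa\e^2$. Its eigenvalues are $E(p)-j$, where $E(p)=\e^2p(p+a)$, and
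\[
\G(e^{px}f)=e^{px}\mathcal H_pf-\e^2pc\,e^{(p+1)x}f .
\]
Let $s=-a/2+\e^{-1}\sqrt{1+a^2\e^2/4}$. Then $\e s$ is holomorphic near $\e=0$, and $E(s)=1$. Define
\begin{align*}
u_0&=1,& u_n&=E(n)\mathcal H_n^{-1}u_{n-1},&
\Theta^N&=\frac{x+\e z}{a}+\sum_{n=1}^N\frac{c^ne^{nx}}{n(a)_{n+1}}u_n,\\
f_0&=U_{\e s}z,& f_n&=\e^2(s+n-1)\mathcal H_{s+n}^{-1}f_{n-1},&
\Phi^N&=\sum_{n=0}^Nc^ne^{(s+n)x}f_n,
\end{align*}
where $(a)_{n+1}=a(a+1)\cdots(a+n)$. The sums telescope under $\G$:
\begin{equation}\label{tel}
\G\Theta^N=\e^2-\e^2\frac{c^{N+1}e^{(N+1)x}}{(a)_{N+1}}u_N,\qquad
\G\Phi^N=-\e^2(s+N)c^{N+1}e^{(s+N+1)x}f_N .
\end{equation}
To remove the poles in $\e$, put
\[
E_l(\e)=E(s+l)=1+l\e\sqrt{4+a^2\e^2}+l^2\e^2,\qquad
Q_N(\e)=\prod_{l=1}^N\Big[E_l(\e)E_l(-\e)\prod_{j=2}^4(E_l(\e)-j)\Big].
\]
Note that
\begin{equation}\label{fac}
E_l(\e)E_l(-\e)=\big(1-\e^2l(l+a)\big)\big(1-\e^2l(l-a)\big).
\end{equation}
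We also set $g^N=\Theta^N(0,\cdot)-\Theta^N(-\Delta,\cdot)$, $\chi^N=\Phi^N(0,\cdot)$, and
\[
t_0=\frac\Delta a+\sum_{n\ge1}\frac{c^n(1-q^n)}{n(a)_{n+1}},\qquad
D=\sum_{n\ge1}\frac{c^n(1-q^n)}{(a)_{n+1}}>0 .
\]

\begin{lemma}\label{outer}
For small complex $\e$, the functions in (a)--(c) are holomorphic and obey the stated bounds, uniformly in the shift.
\begin{itemize}
\item[(a)] If $n\le N$ and $N|\e|\le1.2$, then $\|Q_Nu_n\|\le C^{N+1}$ and $\|Q_Nf_n\|\le C^{N+1}/n!$.
\item[(b)] If $(n+a+1)|\e|\le1$, then $\|u_n\|\le C^{n}$.
\item[(c)] If $n|\e|\le1/3$, then $\|f_n\|\le C^{n+1}/n!$.
\end{itemize}
Suppose the shift is $O(\e)$. For $N$ in the range of (b) and (c) respectively, we have in $H$
\begin{align}
g^N&=t_0+\e Dv+O(|\e|^2+2^{-N}),\label{gexp}\\
e^{-sx}\Phi^N(x,\cdot)&=\Lambda(x)\big(f_0+\tfrac12\e ce^x\dot\varphi\big)+O(|\e|^2+2^{-N})\qquad(x\le0),\label{phiexp}
\end{align}
with a scalar $\Lambda(x)=\exp(ce^x/2)+O(|\e|+2^{-N})$.
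\end{lemma}

\begin{proof}
If $l|\e|\le1.2$, then $|E(l)|<1.5$ and $|E_l|<4.9$. Moreover
\[
\frac{\e^2(s+l-1)}{E_l-1}=\frac{\e(s+l-1)}{l(\sqrt{4+a^2\e^2}+l\e)}
\]
is holomorphic and $O(1/l)$. Part (a) follows by applying \eqref{res} at each step of the recursions and using \eqref{fac}. In (b), $\prod_{l\le n}|1-E(l)|\ge\prod_{l\le n}(1-\frac l{n+1})\ge e^{-n}$. In (c), $E_l$ stays away from $0,2,3,4$.

At $\e=0$ we have $u_n=1$ and $f_n=f_0/(2^nn!)$. The term of order $\e$ in $u_n$ is odd in $z$ and solves $Lu=-nz$, so it equals $nz$. The Schwarz lemma and (b) give $u_n=1+n\e v+O(C^n|\e|^2)$, which proves \eqref{gexp}.

By (c), $f_{n-1}$ is within $O(C^n|\e|/n!)$ of a multiple of $U_{\e(s+n)}z$, the eigenfunction of $\mathcal H_{s+n}$ with $j=1$. On the complementary spectral subspace, $\e^2(s+n-1)\mathcal H_{s+n}^{-1}$ is $O(\e)$. So $f_n$ is a multiple of this eigenfunction up to $O(C^n|\e|^2/n!)$, and the multiplier is $(2^{-n}+O(C^n|\e|))/n!$. Since $U_{\e(s+n)}z=f_0+n\e\dot\varphi+O(n^2|\e|^2)$, summation gives \eqref{phiexp}.
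\end{proof}

\subsection*{Inner solutions}

In the variables $\xi=x/\e$ and $v=z+\e b(x)$,
\[
\G=v\partial_\xi+L+\mathcal B,\qquad \mathcal B=\big(\e b(\e\xi)+\e^2b'(\e\xi)v\big)\partial_v,
\]
where $L$ now acts in $v$. Boundary data are always written in the threshold velocity $v=z+\e b(0)$.

When $\operatorname{Re}\e<0$, the coefficients of $\mathcal B$ grow as $\xi\to-\infty$, so we cut them off. For a large integer $\rho$ and $|\e|\le1/\rho$, let $\G^\rho$ be $\G$ with $\mathcal B$ set to zero on $\xi\le-\ell_\rho$, where $\ell_\rho=\rho\log(\rho/\log\rho)$. The remaining perturbation has norm $O(1/\log\rho)$ from $H$ to $H'$. For small real $\e>0$ we also allow $\rho=\infty$, with $\G^\infty=\G$; the perturbation is then $O(\e)$.

Let $X_\beta$ be the space of $w$ with $e^{-\beta\xi}w\in L^2((-\infty,0);H)$. Define $Y_\beta$ in the same way with $H'$.

\begin{lemma}\label{inner}
Fix $\beta$, and let $\rho$ be large, or let $\rho=\infty$ with $\e$ small. Let $g\in K$ and $F\in Y_\beta$.
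\begin{itemize}
\item[(a)] If $0<\beta<1$, there are unique $p\in\mathbb C$ and $w\in X_\beta$ with $\G^\rho w=F$ and $p+w(0)=g$ on $v>0$.
\item[(b)] If $1<\beta<\sqrt2$, the same holds with a further unknown $p_1\in\mathbb C$ and the condition $p+p_1\varphi+w(0)=g$.
\end{itemize}
The unknowns are bounded by $C_\beta(\|g\|_K+\|F\|_{Y_\beta})$, and $w$ is continuous in $\xi\le0$ with values in $L^2(|v|\mu)$. For finite $\rho$ the solution operator is holomorphic in $\e$. For $\rho=\infty$ and $\xi\le-y<0$,
\begin{equation}\label{ptw}
\|w(\xi)\|\le C_{\beta,y}e^{\beta\xi}\big(\|g\|_K+\|F\|_{Y_\beta}+\|\partial_\xi F\|_{Y_\beta}\big).
\end{equation}
\end{lemma}

\begin{proof}
First omit $\mathcal B$. Write $w=w_\circ+w_*v+\sum w_j\phi_j$, where $w_\circ=\langle v^2,w\rangle$, $w_*=\langle v,w\rangle$ and $w_j=\operatorname{sgn}(j)\langle v\phi_j,w\rangle$. Since $\langle\partial_vw,\partial_v\phi_j\rangle=|\lambda_j|w_j$, the $\phi_j$ are a complete orthogonal system for the Dirichlet form on $\{w_\circ=w_*=0\}$. Thus $\|w\|^2\asymp|w_\circ|^2+|w_*|^2+\sum|\lambda_j||w_j|^2$, and the norm of $H'$ has the reciprocal weights. With $F_j=\langle F,\phi_j\rangle$, the equation becomes
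\[
w_*'=\langle F,1\rangle,\qquad w_\circ'=w_*+\langle F,v\rangle,\qquad w_j'-\lambda_jw_j=\operatorname{sgn}(j)F_j .
\]
Extend $F$ by zero and solve each equation in $L^2(\mathbb R,e^{-2\beta\xi}d\xi)$ by convolution. In that norm,
\[
\|w_j\|\le\frac{\|F_j\|}{|\lambda_j-\beta|},\qquad
\sup_\xi|e^{-\beta\xi}w_j|^2\le\frac{\|F_j\|^2}{2|\lambda_j-\beta|},
\]
and $w_*,w_\circ$ are treated in the same way with $\lambda=0$. This gives a particular solution with the stated bound and continuity. The homogeneous solutions in $X_\beta$ are $\sum_{\lambda_j>\beta}p_je^{\lambda_j\xi}\phi_j$ with $\sum|p_j|^2<\infty$. Half-range completeness determines all the constants uniquely and boundedly. A Neumann series restores the small perturbation and gives holomorphy.

For \eqref{ptw}, let $\psi(\xi)$ be a smooth cutoff with compact support in $\xi<0$. Then $\G(\psi w)=\psi F+\psi'vw$. The right side has a $\xi$-derivative in $Y_\beta$, since $v\partial_\xi w\in Y_\beta$ by the equation. The coefficients of $\G$ are uniformly Lipschitz in $\xi$. Applying the bound just proved to difference quotients of $\psi w$ therefore bounds $\partial_\xi(\psi w)$ in $X_\beta$. The Sobolev inequality in $\xi$ gives \eqref{ptw}.
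\end{proof}

For $F=0$, let $\pi^\rho(g)$ be the constant $p$ in (a), and let $\sigma^\rho(g)$ be the constant $p_1$ in (b). By uniqueness they do not depend on $\beta$, and $\pi^\rho(1)=\sigma^\rho(\varphi)=1$, $\sigma^\rho(1)=0$. They tend in norm to $\pi_0$ and $\sigma_0$ as the perturbation tends to zero. Put $N_\rho=\rho-\lceil a\rceil-1$.

\begin{lemma}\label{cut}
As $\rho\to\infty$, uniformly in $\rho\le\rho'\le\infty$ and in all $\e$ for which the functionals are defined,
\begin{align}
|\pi^{\rho'}(g)-\pi^\rho(g)|&\le\rho^{-(1-o(1))\rho}|\sigma^\rho(g)|+\rho^{-1.4\rho}\|g\|_K,\label{cut1}\\
|\pi^\rho(Q_{N_\rho}\chi^{N_\rho})|&\le\rho^{-(1-o(1))\rho}.\label{cut2}
\end{align}
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. By Lemma \ref{inner}(a), $|\pi^{\rho'}(w(0))|\le C_\eta\|\G^{\rho'}w\|_{Y_\eta}$ for $w\in X_\eta$. If $w\in X_\beta$ and $\G^\rho w=0$, then $\G^{\rho'}w$ is supported in $\xi\le-\ell_\rho$. Its $Y_\eta$ norm is therefore at most $Ce^{-(\beta-\eta)\ell_\rho}\|w\|_{X_\beta}$. Use this with $\beta$ near $1$ for the data $\varphi$, and with $\beta$ near $\sqrt2$ for the data $g-\sigma^\rho(g)\varphi$. This proves \eqref{cut1}.

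Now let $N=N_\rho$. On $[-\ell_\rho,0]$ we have $|e^x|\le e^{|\xi|/\rho}\le\rho$ and $|e^{sx}|\le\rho^Ce^\xi$. Lemma \ref{outer}(a) and \eqref{tel} give $\|Q_N\Phi^N\|\le C^\rho e^\xi$ and $\|Q_N\G\Phi^N\|\le C^\rho/N!$ there. Let $w$ be $Q_N\Phi^N$ times a cutoff that rises from $0$ to $1$ on $[-\ell_\rho,1-\ell_\rho]$. Then $\|\G^\rho w\|_{Y_\eta}\le C^\rho e^{\eta\ell_\rho}(e^{-\ell_\rho}+1/N!)$, which proves \eqref{cut2}.
\end{proof}

\subsection*{Matching outer and inner layers}

Let $\e>0$ be small. For $g\in H$, let $w_g$ be the solution in Lemma \ref{inner}(a) with $\rho=\infty$ and $F=0$. Let $w_g^{re}$ be its restriction to $x=-\Delta$, as a function of $z$.

\begin{lemma}\label{match}
The rate $r$ is positive and finite. There is a probability measure $\pi^*$ on $\{z:z+\e b(0)\ge0\}$ such that $|\pi^*(f)|\le C\e^{-8}\|f\|$ for every real shift, and
\begin{align}
\pi^*(g^N)&=T\,(1+O(C^N/N!))\qquad\text{if }(N+a+1)\e\le1,\label{m1}\\
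\pi^*(g)&=\pi^\infty(g)+\pi^*(w_g^{re})\qquad\text{for }g\in H.\label{m2}
\end{align}
\end{lemma}

\begin{proof}
\emph{The input at spike times.} Let $\Psi=e^{0.4z^2}$, so that $L\Psi=(0.8-0.16z^2)\Psi$. Then $\G(e^x\Psi)\le C$ on $x\le0$. By It\^o's formula, the integrals of $\Psi$ against the measures $t^{-1}\Ex\sum_{\text{spikes}\le t}\delta_z$ are at most $C$ for $t\ge1$. Along a subsequence of the times defining $r$, these measures converge against all continuous functions that are $O(\Psi^{3/4})$. Write the limit as $\bar r\pi^*$, where $\bar r=\tau_sr$. Then $\bar r\pi^*(\Psi)\le C$.

Since $\dot x\ge\e z$ whenever $x\le\log(a/c)$, we have $|x_t|\le|x_0|+C+2\e\max_{t'\le t}|\int_0^{t'}z|$. Hence $\Ex|x_t|=O(\sqrt t)$. It\^o's formula for $\Theta^N$ and \eqref{tel} now give $\bar r\pi^*(g^N)=\e^2(1+O(C^N/N!))$. So $\bar r>0$ and \eqref{m1} holds. Also $|f|\le C\|f\|\Psi^{3/4}$ for every real shift. Taking $f=g^N$ with $N$ large, H\"older's inequality gives $\e^2\le C\bar r^{1/4}$. Thus $\pi^*(\Psi)\le C\e^{-8}$.

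\emph{One interspike interval.} Start the process $X_t=(\xi_t,v_t)$ at any point of the reset line, and let $\tau$ be the next spike time. Since $L\Psi\le C-\Psi$, every stopping time $\tau'\le\tau$ of finite mean satisfies
\begin{equation}\label{lyap}
\Ex\Psi(z_{\tau'})+\Ex\int_0^{\tau'}\Psi(z_t)\,dt\le\Psi(z_0)+C\Ex\tau' .
\end{equation}
We have $\Theta^N\le C\Psi^{3/4}$ and $\G\Theta^N\ge\e^2(1-C^N\Psi/N!)$. For a large fixed $N$, It\^o's formula and \eqref{lyap} give $\Ex\tau'\le C_{\e,z_0}(1+\Ex\tau')^{3/4}$ along a localizing sequence. Hence $\Ex\tau<\infty$.

We also need an occupation bound. Fix $t'>0$, remove the threshold, and extend $b$ as a constant to $x>0$. Given $z_0$ and $z_{t'}$, the input is a Gaussian bridge with positive covariances. It can therefore be written as $\tilde z_t+\mathcal Z\psi(t)$, with $\psi>0$ on $(0,t')$ and $\mathcal Z$ a standard normal variable independent of $\tilde z$. As $b$ is Lipschitz, $\xi_{t'}$ increases with $\mathcal Z$ at a rate bounded below, so its conditional density is bounded. The transition density of $z$ relative to $\mu$ is at most $C_{t'}e^{z_0^2/2}$, so its $L^3(\mu)$ norm is at most $C_{t'}e^{z_0^2/3}$. By the Markov property and \eqref{lyap}, every $F\ge0$ satisfies
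\begin{equation}\label{occ}
\Ex\int_{t'\wedge\tau}^\tau v_t^+F(X_t)\,dt
\le C'\int_{-\infty}^0\|v^+F(\xi,\cdot)\|_{L^{3/2}(\mu(dz))}\,d\xi
\le C'\int_{-\infty}^0\|F(\xi,\cdot)\|_K\,d\xi .
\end{equation}
The last step is H\"older's inequality, and $C'$ may depend on $\e,t',z_0$.

Let $g\in C_c^\infty$ and $f=\pi^\infty(g)+w_g$. By H\"ormander's theorem, $f$ is smooth in $\xi<0$. For $0<y\le1$ let $\tau_y$ be the hitting time of $\xi=-y$. By \eqref{ptw} and \eqref{lyap}, $f(X_{t\wedge\tau_y})$ is a martingale bounded in $L^{4/3}$. So $f(X_0)=\Ex f(X_{\tau_y})$. Average this over $0<y<y_0$. On the event $\tau_1>t'$, a change of variables from level to time and \eqref{occ} bound the effect of replacing $f$ by $g$ by
\[
\frac{C'}{y_0}\int_{-y_0}^0\|f(\xi)-g\|_K\,d\xi,
\]
which tends to zero with $y_0$. On the complementary event the effect is at most $\Ex[|f(X_{\tau_1})|+\sup|g|;\tau_1\le t']$, by optional stopping. This tends to zero with $t'$. Since $\tau_y\uparrow\tau$, we obtain $f(X_0)=\Ex g(v_\tau)$.

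Sum this identity over the spikes up to time $t$. Shifting the spike index changes $\sum g$ by a bounded amount, so \eqref{m2} follows for $g\in C_c^\infty$. Both sides are continuous on $H$ by \eqref{ptw}.
\end{proof}

It follows from \eqref{ptw} and \eqref{m2} that
\begin{equation}\label{close}
|\pi^*(g)-\pi^\infty(g)|\le Cq^{1/(2\e)}\|g\| .
\end{equation}
Letting $\e\to0$ shows that $\pi_0$ is a positive functional. As it is bounded on $K$, it is given by a probability density on $v>0$.

\begin{lemma}\label{signs}
We have $\sigma_0(v)>0$ and $\pi_0(\dot\varphi)<0$.
\end{lemma}

\begin{proof}
Extend the half-range expansion of $v$ to the whole line and subtract $v$. The result $\psi=\pi_0(v)+\sigma_0(v)\varphi+\sum_{j\ge2}p_j\phi_j-v$ vanishes on $v>0$. The functional $g\mapsto\langle v\psi(-v),g\rangle$ on $K$ equals $1$ at $g=1$ and vanishes at $\phi_j$ for $j\ge1$, so it is $\pi_0$. Taking $g=-\varphi(-v)=e^{-v-1}(v+2)$ gives $2\sigma_0(v)=\pi_0(g)>0$.

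Next let $u=v-2$, $d=\sqrt2-1$, and
\[
P(u)=2e^{du}\big((u-2d)^2-1\big)+2u+2-u^2 .
\]
The function $e^{v-1}P+\dot\varphi$ is a combination of $\phi_1$ and $\phi_2$, so it suffices to show that $P>0$ for $u\ge-2$. We have
\[
P''=2e^{du}\big[(2+d(u-2d))^2-2-d^2\big]-2,
\]
and the bracket increases on $u\ge-2$. So $P$ is first concave and then convex, and $P''$ increases on the convex part. Direct evaluation gives $P(1)>0.06$, $-0.2<P'(1)<0$ and $P''(1)>4$. Hence $P>0.05$ on the convex part. Since $P(-2)>0.1$, it is also positive on the concave part.
\end{proof}

\subsection*{High order corrections to the firing rate}

The functions $T^\rho=\pi^\rho(g^{N_\rho})$ are holomorphic and uniformly bounded on $|\e|\le1/\rho$. By Lemma \ref{outer}(b) and \eqref{cut1},
\begin{equation}\label{inc}
|T^i-T^{i-1}|\le i^{-(1-o(1))i}\qquad\text{on }|\e|\le1/i .
\end{equation}
Moreover,
\begin{equation}\label{bell}
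\sum_i i^{\,m-(1-o(1))i}\le\kappa_m^{-m}e^{o(m)} .
\end{equation}
Indeed, each term with $i\le m/\log^2m$ is $O(\kappa_m^{-m})$. For any fixed $\eta>0$ and large $m$, each remaining term is at most $e^{-i}\,i^me^{-(1-\eta)i\log m}\le e^{-i}((1-\eta)\kappa_m)^{-m}$.

By Cauchy's estimate, the Taylor series of $T^\rho$ therefore converge coefficientwise as $\rho\to\infty$. Their limit $\hat T=\sum t_m\e^m$ satisfies $|t_m|\le\kappa_m^{-m}e^{o(m)}$.

Fix $0<\theta<1$, and for real $\e$ let $\rho=\lfloor\theta/\e\rfloor$. Bound the Taylor remainders of the increments \eqref{inc} with $i\le\rho$, and the Taylor polynomials of those with $i>\rho$. Each is at most $C_\theta M(i\e/\theta)^M$ times the bound in \eqref{inc}. So for $M\ge3$,
\begin{equation}\label{trunc}
|T^\rho(\e)-S_M(\e)|\le C_\theta\Big(\frac{\e}{\theta\kappa_M}\Big)^Me^{o(M)} .
\end{equation}
On the other hand, \eqref{cut1}, \eqref{m1} and \eqref{m2} give
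\begin{equation}\label{true}
T-T^\rho=\pi^*(w_g^{re})+\text{negligible},\qquad g=g^{N_\rho}.
\end{equation}
This is exponentially small by \eqref{close}, so $\hat T$ is the asymptotic expansion of $T$.

For the lower bound, let $n$ be large and put
\[
\delta=(n(n-a))^{-1/2},\qquad \e_*=-\delta .
\]
At $\e_*$ we have $s=-n$, so the $n$th term of $\Phi^N$ resonates with the constant solution.

\begin{lemma}\label{gas}
At $\e=\e_*$, the function $E_1\cdots E_nf_n$ is a constant of modulus at least $C^{-n}n^{-n}$.
\end{lemma}

\begin{proof}
Put $\theta_l=E_{n-l}(\e_*)=\delta^2l(l-a)$, so that $\theta_l<1$ for $l<n$. Let $R_l=\theta_l(\theta_l+L)^{-1}$, which is the projection on constants if $\theta_l=0$. By \eqref{conj}, the function in question is the constant $(-1)^nn!\,\delta^{2n}\mathcal A$, where
\[
\mathcal A=\langle1,\,U_\delta R_1U_\delta R_2\cdots R_{n-1}U_\delta z\rangle .
\]
We must show that $|\mathcal A|\ge C^{-n}$.

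\emph{An integral representation.} Regard the $\theta_l$ as free variables; $\mathcal A$ is holomorphic where all $\operatorname{Re}\theta_l<1$. For $\theta_l<0$ we have $R_l=-\theta_l\int_0^\infty e^{d_l(\theta_l+L)}\,\mathrm dd_l$. The functions $e_u=e^{uz-u^2/2}$ satisfy $e^{dL}e_u=e_{ue^{-d}}$ and $U_\delta e_u=e^{-\delta^2/2-u\delta}e_{u+\delta}$. Apply the operator product to $e_u$ and differentiate at $u=0$. This gives
\begin{equation}\label{AJ}
\mathcal A=(-1)^n\delta e^{-n\delta^2/2}\prod_{l<n}\theta_l\ \sum_{i=1}^nJ\big((\theta_l-1_{l\ge i})_{l<n}\big),
\end{equation}
where
\[
J(\vartheta)=\int_{(0,\infty)^{n-1}}\exp\Big(\sum_l\vartheta_ld_l-\delta^2\sum_{1\le i<j\le n}e^{-(d_i+\dots+d_{j-1})}\Big)\prod_l\mathrm dd_l .
\]
Expanding in powers of the $e^{-d_l}$ shows that $J$ is meromorphic, with at most simple poles on the hyperplanes $\vartheta_l\in\{0,1,2,\dots\}$. So \eqref{AJ} continues to the required $\theta_l$.

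Now let $\mathcal V(y)=|y|+e^{-|y|}$ and $y_0=0$. For $0<\alpha<1$ define
\[
Z(\alpha)=\int_{\mathbb R^{n-1}}\Omega\,dy,\qquad
\Omega=\exp\Big(\delta^2\alpha\sum_{i=1}^{n-1}y_i-\delta^2\sum_{0\le i<j<n}\mathcal V(y_i-y_j)\Big).
\]
Order the $n$ points decreasingly, let $d_l$ be the gaps, and let $i$ be the rank of $y_0$. We find that $Z(\alpha)=(n-1)!\sum_iJ(\vartheta^{(i)})$, where
\[
\vartheta_l^{(i)}=\delta^2l(\alpha-n+l)\quad(l<i),\qquad
\vartheta_l^{(i)}=-\delta^2(n-l)(\alpha+l)\quad(l\ge i).
\]
These exponents are negative, so $Z$ converges. The formula also shows that $I(\alpha)=Z(\alpha)\prod_{l<n}(l-\alpha)$ continues holomorphically along $0<\alpha\le n-a$. At $\alpha=n-a$ we have $\vartheta_l^{(i)}=\theta_l-1_{l\ge i}$. Comparison with \eqref{AJ} gives
\begin{equation}\label{AI}
|\mathcal A|=\delta^{2n-1}e^{-n\delta^2/2}\,|I(n-a)| .
\end{equation}

\emph{Positivity.} Let $0<\alpha<1$, and let $F$ be a bounded function of $y_1,\dots,y_{i-1}$. Differentiate $\int F\Omega$ under a common translation of $y_i,\dots,y_{n-1}$, and use the symmetry among these variables. We obtain
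\[
(i-\alpha)\int F\,\Omega\,dy=\int F\sum_{j=0}^{i-1}\big(1-\mathcal V'(y_i-y_j)\big)\,\Omega\,dy .
\]
Using this successively for $i=1,\dots,n-1$ yields
\begin{equation}\label{pos}
I(\alpha)=\int\prod_{i=1}^{n-1}\Big[\sum_{j=0}^{i-1}\big(1-\mathcal V'(y_i-y_j)\big)\Big]\,\Omega\,dy .
\end{equation}
Here $1-\mathcal V'(y)$ equals $e^{-y}$ for $y\ge0$ and lies in $[1,2]$ for $y\le0$. The $i$th bracket is thus positive and at most $2i\exp(-(y_i-\max_{j<i}y_j)^+)$. So the product is at most $C_n\exp(-\max_{i\ge0}y_i)$. Consequently the right side of \eqref{pos} converges and is holomorphic for $0<\operatorname{Re}\alpha<1/((n-1)\delta^2)$. This strip contains $n-a=1/(n\delta^2)$, so \eqref{pos} holds there too.

At $\alpha=n-a$, restrict the integral to $[-n,0]^{n-1}$, where $\Omega\ge e^{-Cn}$. The $i$th bracket is at least the number of $j<i$ with $y_j\ge y_i$. For uniformly distributed points these numbers are independent and uniform on $\{1,\dots,i\}$. Hence $I(n-a)\ge e^{-Cn}n^{n-1}n!/2^{n-1}$, and \eqref{AI} gives $|\mathcal A|\ge C^{-n}$.
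\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
It remains to prove \eqref{dense} and the statement about $r$. Put
\[
\rho_-=\lfloor0.95n\rfloor,\qquad\rho_+=\lceil1.05n\rceil,\qquad N=N_{\rho_+},\qquad Q=Q_N,\qquad n'=\lfloor n/5\rfloor .
\]

\emph{An approximation that contains the resonance.} On $|\e|\le1/\rho_-$ define
\[
\omega=\frac{\sigma^{\rho_-}(g^{n'})}{\sigma^{\rho_-}(\chi^{n'})},\qquad
G=Q\,(g^N-\omega\chi^N),\qquad W=\pi^{\rho_-}(G).
\]
The denominator is $e^{c/2}+o(1)$ by \eqref{phiexp}. By Lemma \ref{outer}, all three functions are holomorphic, $\omega$ is bounded, $\|G\|\le C^n$, and $|\sigma^{\rho_-}(G)|\le C^n/n'!$. Since
\[
QT^{\rho_+}-W=(\pi^{\rho_+}-\pi^{\rho_-})(G)+\omega\,\pi^{\rho_+}(Q\chi^N),
\]
Lemma \ref{cut} gives the case $+$ of
\begin{equation}\label{Wpm}
|QT^{\rho_\pm}-W|\le n^{-(1-o(1))\rho_\pm}\qquad\text{on }|\e|\le1/\rho_\pm .
\end{equation}
For the case $-$, shorten $g^N$ and $\chi^N$ to order $N_{\rho_-}$, at a cost of $C^n/N_{\rho_-}!$, and apply \eqref{cut2}.

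\emph{Its value at the resonance.} At $\e_*$, every $Qu_l$ vanishes, because $Q$ contains the factor $1-\e^2n(n-a)$ in addition to those that remove the poles of $u_l$. For $l<n$, $Qf_l$ vanishes because $E_n(\e_*)=0$. For $l>n$, it vanishes because the recursion contains the factor $s+n$. Hence $W(\e_*)=-\omega c^nQf_n$.

By \eqref{gexp} and Lemma \ref{signs}, $|\omega(\e_*)|\sim\delta D\sigma_0(v)e^{-c/2}$. For $1\le l\le N$ we have $E_l(-\e_*)\ge1$ and $E_l(\e_*)<1$. For $l>n$ we also have $E_l(\e_*)\ge(l-n)^2/n^2$. Thus $|Q/(E_1\cdots E_n)|\ge e^{-2n}$ at $\e_*$. Lemma \ref{gas} gives
\begin{equation}\label{Wlow}
|W(\e_*)|\ge C^{-n}n^{-n}.
\end{equation}

\emph{From the resonance to the coefficients.} Let $M=\lfloor n\log n\rfloor$ and $\rho_0=\lfloor n/10\rfloor$. Write $[F]_M$ for the sum at $\e_*$ of the terms of degree less than $M$ in a power series $F$. We have
\begin{align*}
W&=QT^{\rho_0}+\sum_{\rho_0<i\le\rho_-}Q(T^i-T^{i-1})+(W-QT^{\rho_-}),\\
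Q\hat T-W&=(QT^{\rho_+}-W)+\sum_{i>\rho_+}Q(T^i-T^{i-1}).
\end{align*}
The Taylor remainder of $QT^{\rho_0}$ at $\e_*$ is at most $C^n9^{-M}$. By \eqref{inc} and \eqref{Wpm}, every other term is bounded by $n^{-(1-o(1))un}$ on a disc of radius $1/(un)$. Here $0.1\le u\le0.95$ in the first line and $u\ge1.05$ in the second. Cauchy's estimate bounds the remainders in the first line, and the partial sums in the second, by
\[
n^{(\log u-(1-o(1))u)n}.
\]
In both ranges $\log u-u<-1.0011$, and the bounds decay geometrically for large $i$. Summing them gives $[Q\hat T]_M=W(\e_*)+O(n^{-1.001n})$. By \eqref{Wlow},
\begin{equation}\label{sumlow}
\Big|\sum_{m<M}t_m\e_*^m[Q]_{M-m}\Big|\ge e^{-M-o(M)} .
\end{equation}

Fix $0<\eta<1$ and put $R=e^{2/\eta}$. Since $Q(\e_*)=0$ and $|Q|\le C_R^n$ on $|\e|\le R\delta$, we have $|[Q]_j|\le2C_R^nR^{-j}$. Also $\kappa_M\sim e\delta$, so the upper bound on $t_m$ gives $|t_m|\delta^m\le C$ for $m<M$. The terms of \eqref{sumlow} with $m\le(1-\eta)M$ therefore total at most $e^{-2M+o(M)}$. So some $m$ between $(1-\eta)M$ and $M$ satisfies $|t_m|\delta^m\ge e^{-M-o(M)}$, and hence
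\[
|t_m|\kappa_M^m\ge e^{-\eta M-o(M)} .
\]
Letting $\eta$ tend slowly to zero proves \eqref{dense} for $M=\lfloor n\log n\rfloor$. Consecutive such values have ratio tending to one, so \eqref{dense} holds for all large $M$.

Finally, the sequence $B_m=\kappa_m^{-m}$, with $B_1=1$, is eventually log-convex, and $B_{m-1}/B_m\sim(\log m)/m$. Hence $\sum_{0<j<m}B_jB_{m-j}=o(B_m)$. By induction on $m$, for each $\theta>0$ a coefficient bound $O(\theta^mB_m)$ passes from a series with nonzero constant term to its reciprocal. So $\hat T$ and $1/\hat T$ have the same limit superior. Now use $r=\gamma^2/(\tau_mT)$ and $\e=\gamma k$.
\end{proof}

\subsection*{Comparison of the truncated series to the exact rate}

\begin{proof}[Proof of Theorem \ref{t2}]
Take $\theta=1-\eta/2$ in \eqref{trunc}. With $y=M\e$, its right side is at most
\[
C\exp\Big(-\frac y\e\log\frac{(1-3\eta/4)\,e\log M}{y}\Big),\qquad \eta\le y\le(1-\eta)e\log M .
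\]
The coefficient of $-1/\e$ is concave in $y$ and tends to infinity at both endpoints, so this is negligible. It remains to evaluate $\pi^*(w_g^{re})$ in \eqref{true}.

Let $\Phi=\Phi^{\lfloor1/(5\e)\rfloor}$. By \eqref{tel}, $\G\Phi$ and its $\xi$-derivative are negligible in $Y_{1.1}$. Lemma \ref{inner}(b) gives an exact solution $\tilde\Phi\in X_{0.9}$ of $\G\tilde\Phi=0$ that differs negligibly from $\Phi$, both in $K$ at threshold and in $H$ at reset. Put
\[
\omega=\frac{\sigma^\infty(g)}{\sigma^\infty(\tilde\Phi(0))}\sim\e D\sigma_0(v)e^{-c/2}.
\]
The data $g-\omega\tilde\Phi(0)$ lie in the kernel of $\sigma^\infty$, so $w_g-\omega\tilde\Phi$ is bounded in $X_{1.1}$. By \eqref{ptw},
\[
\pi^*(w_g^{re})=\omega\,\pi^*(\Phi(-\Delta,\cdot))+O(\e^{-8}q^{1.1/\e}).
\]
Since $\pi^\infty(\tilde\Phi(0))=0$, equation \eqref{phiexp} at $x=0$ gives $\pi^\infty(f_0)=-\frac12\e c\,\pi_0(\dot\varphi)+o(\e)$. Using \eqref{close}, and \eqref{phiexp} at $x=-\Delta$, we find
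\[
\pi^*(\Phi(-\Delta,\cdot))=q^se^{cq/2}\big(-\tfrac12\e c(1-q)\pi_0(\dot\varphi)+o(\e)\big).
\]
As $s=1/\e-a/2+O(\e)$, it follows that $T-T^\rho\sim\Gamma\e^2q^{1/\e}$, where
\begin{equation}\label{Gamma}
\Gamma=-\tfrac12\sigma_0(v)\pi_0(\dot\varphi)\,c(1-q)D\,q^{-a/2}e^{-c(1-q)/2}.
\end{equation}
This constant is positive by Lemma \ref{signs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
For the upper bound take $M=\lceil1/\bar\e\rceil$. For all $\e\le\bar\e$, the right side of \eqref{trunc} is negligible in $\bar\e$, and $T-T^\rho=O(q^{1/\e})$.

For the lower bound fix $3/4<\theta<1$. Choose $\eta>0$ with $2\eta\log6<\Delta(1/\theta-1)$ and $(1-\eta)/(1+\eta)>\theta$. Suppose that, for arbitrarily small $\bar\e$, some $M$ gives $|T-S_M|\le q^{1/(\theta\bar\e)}$ on $(0,\bar\e]$. There are three cases.

\emph{(i) $M\le\eta/\bar\e$.} Let $M'=\lceil2\eta/\bar\e\rceil$. Theorem \ref{t2} applies to $S_{M'}$ on $[\bar\e/2,\bar\e]$. So $|S_{M'}-S_M|\le2q^{1/(\theta\bar\e)}$ on $[\bar\e/2,3\bar\e/4]$. Chebyshev's bound on the growth of polynomials makes it at most $2\cdot6^{M'}q^{1/(\theta\bar\e)}=o(\bar\e^2q^{1/\bar\e})$ at $\bar\e$. This contradicts Theorem \ref{t2} at $\bar\e$.

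\emph{(ii) $M>\eta/\bar\e$ and $\bar\e\le(1+\eta)\kappa_M$.} Theorem \ref{t2}, with $\eta/3$ in place of $\eta$, gives a contradiction at $\e=\bar\e(1-\eta)/(1+\eta)$.

\emph{(iii) $M>\eta/\bar\e$ and $\bar\e>(1+\eta)\kappa_M$.} By Theorem \ref{t1}, the polynomial $P(u)=u^MS_M(\kappa_M/u)$ is at most $e^{o(M)}$ on the unit disc. Since $S_M$ is bounded on $(0,\bar\e]$, we have $|P|\le C(1+\eta/2)^{-M}$ on the segment $[(1+\eta)^{-1},(1+\eta/2)^{-1}]$. The two-constants theorem gives $|P|\le e^{-c'M}$ on $|u|\le1/2$ for some $c'>0$. Cauchy's estimate then gives $|t_m|\kappa_M^m\le2^{M-m}e^{-c'M}$ for all $m<M$, contrary to \eqref{dense}.
\end{proof}

\section*{Discussion}

We have determined how far the expansion begun in \cite{obsb} can be taken. By Theorem \ref{t1}, no formula analytic at $k=0$ is correct to all orders, for any parameters satisfying \eqref{ass}. This includes the white noise formula with any effective threshold and reset that are analytic in $k$. A truncation at order about $1/\e$ attains the best possible exponent of accuracy, which is set by the ratio of driving forces. For the potentials used in \cite{obsb}, this ratio is $q=52/70$.

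At first order, \eqref{gexp} gives $t_1=D\pi_0(v)$, where $\pi_0(v)=|\zeta(1/2)|$ is the Milne length \cite{hdl}. This amounts to equal shifts of threshold and reset in the variable $x$, as expected from the theory for additive noise \cite{kh,sdh}. In the notation of \cite{obsb}, the reset shift should therefore carry the factor $B(v_{re})$ in place of the printed $B^2(v_{re})/B(v_{th})$.

Two ingredients of the proof have relatives elsewhere. Bounding a divergent series through nearly equal holomorphic approximations is the idea of the Ramis--Sibuya theorem, and coefficient growth of the type $m!/(\log m)^m$ is familiar from the ``level $1^+$'' of difference equations studied by \'Ecalle and Immink. The translation identity behind \eqref{pos} is a force balance of the kind used for classical gases.

Our results are asymptotic at fixed parameters and do not give numerical error bounds at a specified $\tau_s$. Theorem \ref{t3} concerns truncations only; Theorem \ref{t2} gives the first term that must be added to do better. The case in which excitation and inhibition both fluctuate is not covered.

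\end{document}
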